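# Performative Learning from One Sample: The Minimax Rate Under Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model changes both the sample it was trained on and the population behind that sample. How long can a sample that was drawn once keep informing us about the population? Without contraction, existing guarantees deteriorate polynomially or exponentially in the number $T$ of retraining rounds. We determine the minimax rate, up to logarithms, for data with $k$ possible values. Units respond through unknown Markov kernels that may depend arbitrarily on all earlier models. With $n$ units, an explicit learner has excess risk $O(k\log^2(kT)/\sqrt n)$ on the current population in all $T$ rounds at once. It needs no convexity, continuity or mixing, and every unit may change in every round. For $k^2\le n\le k^{O(1)}$, no learner improves on $k/\sqrt n$, already over polynomially many rounds. Performativity thus raises the worst-case sample complexity at accuracy $\alpha$ from $k/\alpha^2$ to $k^2/\alpha^2$, up to logarithms. In contrast, repeated empirical risk minimization can fail after $O(n^2)$ rounds with three states. On a continuous domain, every learner can fail after $O(n^3)$ rounds, even if responses are Wasserstein non-expansive.

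## 1 Introduction

Predictions about people often alter what those people do. Perdomo et al. (2020) model this by letting the data distribution depend on the deployed model. Brown et al. (2022) let it depend on the previous distribution as well. Most guarantees in this literature assume access to the population or to fresh samples from it.

Rodemann et al. (2026) raise the question of learnability when the sample is drawn once and then reacts too. They describe an *empirical echo chamber*, in which the sample confirms predictions that the population contradicts. Their bounds assume a strongly convex loss and a Wasserstein-Lipschitz response. The bounds vanish only if the share of reacting units vanishes, and they can grow exponentially with the number of rounds. Rodemann et al. interpret this as a trade-off between changing the world and learning from it.

Upper bounds cannot tell us whether that trade-off is necessary. Nor do they tell us whether the echo chamber is a defect of one algorithm or a limit on all algorithms. We answer both questions for units that respond independently through a common Markov kernel.

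### 1.1 Summary of Contributions

Our main result is that on a finite domain one sample can follow the population for superpolynomially many rounds, however the units respond (Theorem 3.5). The error bound does not depend on how many units change, and the learner can compute it from the data. A lower bound for all learners shows that the rate is optimal up to logarithms (Theorem 3.8). Finiteness cannot be replaced by compactness and non-expansiveness (Theorem 3.9). Finally, ordinary retraining produces an echo chamber with only three states (Proposition 4.1).

The learner follows small cohorts over dyadic time intervals and reports on each cohort only when its interval ends. The reports do leak information, and the total leakage grows with $T$. We show that their combined effect on the *current states* of the sampled units is nevertheless bounded independently of $T$.

### 1.2 Running Examples

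We adapt the two examples of Rodemann et al. (2026).

**(A) Routing:** A provider observes the daily route choices of a fixed panel of drivers and publishes traffic forecasts to all drivers. Tomorrow's choice may depend on today's route, on congestion and on all past forecasts.

**(B) Job seekers:** An agency follows a panel with categorical records, such as qualification and employment status. Its risk model determines training offers nationwide. Some attributes never change, so the process need not forget its initial distribution.

## 2 Learnability Under Performativity

Except in Section 3.3, the data domain $\mathcal Z$ has $k\ge2$ elements, called *states*. Distributions are row vectors, and inequalities between vectors hold coordinatewise. We write $|v|=\sum_z v(z)$ for a nonnegative vector $v$.

**Definition 2.1 (Risk and Excess Risk).** Let $\ell:\mathcal Z\times\Theta\to[0,1]$ be any loss. For a nonnegative vector $d$, put
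$$\mathscr R(d,\theta)=\sum_z d(z)\ell(z,\theta),\qquad \mathscr E(d,\theta)=\mathscr R(d,\theta)-\inf_{\theta'}\mathscr R(d,\theta').$$
We assume that the infimum is attained and fix a minimizer $G(d)$.

**Definition 2.2 (Environment).** An environment consists of a distribution $d_0$ and stochastic matrices $K_1,K_2,\dots$ on $\mathcal Z$. Each $K_t$ is an arbitrary measurable function of the deployed models $\theta_1,\dots,\theta_t$. The population evolves by $d_t=d_{t-1}K_t$. We write $K_{s,t}=K_{s+1}\cdots K_t$.

Since $d_{t-1}$ is determined by earlier models, $K_t$ may depend on it too. Every stateful transition map $d_t=\mathrm{Tr}(d_{t-1},\theta_t)$ therefore arises from an environment: for instance, let all rows of $K_t$ equal $\mathrm{Tr}(d_{t-1},\theta_t)$. Our assumption concerns how the sample relates to the population.

**Condition 2.3 (Common Response).** The sample consists of $n$ units with initial states drawn i.i.d. from $d_0$. Given the past, they move independently according to $K_t$ in round $t$.

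A *learner* chooses $\theta_{t+1}$ from the units' paths up to time $t$ and its own randomness. It knows neither $d_0$ nor the kernels. Its excess risk at time $t$ is
$$\mathscr E_t=\mathscr E(d_t,\theta_{t+1}).$$
*Repeated empirical risk minimization* (RERM) deploys $\theta_{t+1}=G(\widehat d_t)$, where $\widehat d_t$ is the empirical distribution at time $t$.

Our negative results hold even under the sensitivity assumption customary in this literature.

**Definition 2.4 (Non-Expansive Environment).** An environment is non-expansive if $K_t$ depends only on $t$ and $\theta_t$, and
$$W_1\big(dK_t(\theta),d'K_t(\theta')\big)\le \varepsilon W_1(d,d')+\varepsilon\|\theta-\theta'\|_2$$
holds with $\varepsilon=1$ for all arguments. Here $W_1$ is the Wasserstein distance. On a finite domain, distinct states are at distance one.

### 2.1 On the Meaning of Performative Learnability

Rodemann et al. (2026) consider a population that reacts once to a model trained on the sample. They also consider a population that reacts repeatedly but is fully observed. We combine the two difficulties: the population reacts in every round, and only the original sample is ever observed. Keeping the initial model is then no solution, because the population moves away from $d_0$.

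Table 1 shows what standard methods achieve. It prompts three questions.

**(Q1)** Can a sample of size polylogarithmic in $T$ keep $\mathscr E_t$ small for $T$ rounds in every environment?

**(Q2)** What is the unavoidable statistical cost of performativity?

**(Q3)** Does the answer extend to continuous domains under Wasserstein sensitivity?

| Method | Number of units |
|---|---|
| Fresh units in every round | at least $T$ |
| RERM | $\Omega(\sqrt T)$ (Proposition 4.1) |
| Noisy histograms with privacy composition (Bassily et al., 2016) | $\widetilde O(\sqrt T)$ |
| Cohort learner | $O(\log^4T)$ (Theorem 3.5) |

*Table 1: Sample size for $T$ rounds, with $k\ge3$, accuracy and confidence fixed.*

## 3 Minimax Bounds on Performative Predictions

Fix $T\ge1$ and $\delta\in(0,1)$, and set
$$L=\lfloor\log_2T\rfloor+2,\qquad \Lambda=\log\frac{5k(T+1)}{\delta},\qquad M=\Big\lfloor\frac n{7L}\Big\rfloor,$$
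$$b=\sqrt{M/\Lambda},\qquad \tau=2\sqrt{M\Lambda}.$$
For the upper bounds we assume $M\ge4\Lambda$. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $a(t)=t-2^{j(t)}$. The intervals $(a(t),t]$ that share a value of $j(t)$ are disjoint.

**Definition 3.1 (Cohort Learner).** Set aside $M$ units as cohort $C_0$. From the others, form disjoint *groups* $0,\dots,L-2$ of $6M$ units each. At each time $t=0,\dots,T$:

1. **Release.** Let $H_t(z)$ count the units of $C_t$ now in state $z$. Put $Y_t=H_t+\xi_t$, where $\xi_t$ has independent Laplace coordinates of scale $b$.
2. **Shrink.** Put $Q_t(z)=\lfloor(Y_t(z)-2\tau)_+\rfloor$.
3. **Deploy** $\theta_{t+1}=G(Q_t)$.
4. **Enroll.** For each $1\le u\le T$ with $a(u)=t$, form $C_u$ from group $j(u)$. For every $z$, take the first $Q_t(z)$ units of that group that are now in state $z$.

If step 4 is impossible, a *shortage* occurs, and the learner deploys a fixed model from then on.

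For example, $Q_7$ comes from a cohort matched to $Q_6$. That estimate comes from a cohort matched to $Q_4$, which comes from one matched to $Q_0$. Two features of this design matter. A cohort's movements influence no model until its interval has ended. Also, every estimate is fewer than $L$ steps away from $Q_0$.

We analyze the *padded process*, in which shortages are filled with auxiliary units. These start in the required states, follow the same kernels, and are discarded after their cohort's release. The padded and actual processes agree until the first shortage.

Put $\mu_0=Md_0$ and $\mu_t=Q_{a(t)}K_{a(t),t}$. Call the transcript $Y=(Y_0,\dots,Y_T)$ *accurate* if $\|Y_t-\mu_t\|_\infty\le\tau$ for all $t$.

**Lemma 3.2 (Accuracy).** In the padded process, $Y$ is accurate with probability at least $1-2k(T+1)e^{-\Lambda}$. In that case, for all $t$ and $z$,
$$Q_t(z)\le(Md_t(z)-\tau)_+,\qquad \mu_t(z)-Q_t(z)\le\min\{Md_t(z),\,7\sqrt{M\Lambda}\}.\tag{1}$$

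The main difficulty is to exclude shortages. Group $0$ is reused about $T/2$ times, so the environment has many opportunities to steer it away from the population. We control this with a version, for Markov chains, of the weight lemma of Braverman et al. (2014).

**Lemma 3.3 (Weight Lemma).** Let $\nu_0$ be a distribution, let $P_1,\dots,P_h$ be stochastic matrices, and put $\nu_l=\nu_{l-1}P_l$. Fix a state $z$. Define $f_h=\mathbf 1_{\{z\}}$, $f_{l-1}=P_lf_l$, and
$$v_l(x)=\sum_{x'}P_l(x,x')\,|f_l(x')-f_{l-1}(x)|.$$
Then $\sum_{l=1}^h\sum_x\nu_{l-1}(x)^2\,v_l(x)\le2\nu_h(z)$.

The right side does not grow with $h$. The shrinking step produces exactly the squared weights on the left, which leads to the central estimate.

**Lemma 3.4 (Coverage).** Consider the padded process. Fix a group $j$, a state $z$, and a time $t\le T$ divisible by $2^j$. Let $N$ count the group's own units in state $z$ at time $t$. For almost every accurate $Y$,
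$$\mathbb P\big(N<Md_t(z)\mid Y\big)\le e^{-Md_t(z)}.$$

All proofs are in Appendix A.

### 3.1 Q1: Generalization Under Arbitrary Performativity

**Theorem 3.5 (Excess Risk Bound).** Under Condition 2.3, in every environment, the following holds with probability at least $1-\delta$. The cohort learner meets no shortage, and for all $0\le t\le T$ we have $Q_t\le Md_t$ and
$$\mathscr E_t\;\le\;\eta_t:=1-\frac{|Q_t|}M\;\le\;L\max_{s\le t}\sum_z\min\Big\{d_s(z),\,7\sqrt{\Lambda/M}\Big\}.$$
In particular,
$$\max_{t\le T}\mathscr E_t=O\Big(k\sqrt{L^3\Lambda/n}\Big).$$

Thus $n=O(k^2L^3\Lambda/\alpha^2)$ units give excess risk $\alpha$ in every round. The bound $\eta_t$ is observable. It also bounds $|\mathscr R(d_t,\theta)-\mathscr R(Q_t/M,\theta)|$ for every model and every loss with values in $[0,1]$. The first display adapts to the population: up to logarithms, a state costs the smaller of its mass and $n^{-1/2}$.

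Rodemann et al. (2026) also evaluate a model after the population has reacted to it. Let $s_t=\sum_z d_{t-1}(z)(1-K_t(z,z))$ be the share of the population that changes state in round $t$.

**Corollary 3.6 (Performative Excess Risk).** On the event of Theorem 3.5, for all $t\le T$,
$$\mathscr E(d_{t+1},\theta_{t+1})\le\eta_t+2s_{t+1}.$$

Only the latest reaction enters. Its contribution is unavoidable even when the population is known. If binary labels are balanced and a share $s\le1/2$ moves away from the predicted label, the excess zero-one risk is $2s$.

Only the part of a record that persists between rounds has to be finite. Suppose each unit also has a feature $\omega$ in an arbitrary space. At time $t$, it is drawn independently from a law that depends on the unit's state and on $\theta_1,\dots,\theta_t$. It does not affect the unit's transitions. Let the loss be $\ell(z,\omega,\theta)\in[0,1]$, with risks averaged over $\omega$. Assuming the suprema are measurable, define
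$$\mathfrak R_M=\sup_{M'\le M}\ \sup_{(z_i,\omega_i)_{i\le M'}}\mathbb E\sup_\theta\Big|\frac1M\sum_{i\le M'}\sigma_i\,\ell(z_i,\omega_i,\theta)\Big|,$$
where the $\sigma_i$ are independent uniform signs.

**Corollary 3.7 (Transient Continuous Features).** Replace step 3 as follows. Take $Q_t(z)$ units in each state $z$ from a spare group of $6M$ units, and deploy a minimizer of their total loss. With probability at least $1-\delta$, for all $t\le T$, the bound on $\eta_t$ in Theorem 3.5 holds and
$$\mathscr E_t\le\eta_t+4\mathfrak R_M+\sqrt{2\Lambda/M}.$$

### 3.2 Q2: The Cost of Performativity

Without performativity, the worst-case rate on $k$ states is $\sqrt{k/n}$. The additional factor $\sqrt k$ in Theorem 3.5 is necessary.

Consider least squares with $\lfloor k/2\rfloor$ categories $x$ and labels $y\in\{0,1\}$. A model is a vector $\theta\in[0,1]^{\lfloor k/2\rfloor}$, and the loss is $(\theta(x)-y)^2$.

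**Theorem 3.8 (Minimax Lower Bound).** For each integer $r\ge2$ there are constants $c_r,C_r>0$ with the following property. Let $k\ge640r^2$, $k^2\le n\le k^r$ and $T\ge C_rn^{3/2}$. For every learner there is a non-expansive environment for this problem in which
$$\frac1T\sum_{t<T}\mathbb E\,\mathscr E_t\ge c_r\frac k{\sqrt n}.$$

A learner may ignore units. The case $n=k^2$ therefore shows that with $n\le k^2$ units the average excess risk can be a constant.

**Structural insight:** The two bounds identify $n^{-1/2}$ as the critical size of a subpopulation. Any accurate prediction for a category is slightly correlated with the labels of its sampled members. The proof of Theorem 3.8 lets every unit record such correlations in a counter. If the learner keeps resolving categories of mass $1/V$, the counters displace order $V^2$ sampled units, which is impossible once $V^2\gg n$. The cohort learner discards states below this scale, up to logarithms.

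### 3.3 Q3: Continuous Domains

Definition 2.2 and Condition 2.3 extend to Markov kernels on compact Euclidean sets. If the inequality in Definition 2.4 holds with $\varepsilon<1$, then
$$W_1(\widehat d_t,d_t)\le W_1(\widehat d_t,\widehat d_{t-1}K_t)+\varepsilon W_1(\widehat d_{t-1},d_{t-1}).$$
Sampling errors then add up geometrically. For Lipschitz losses, RERM has small expected excess risk at every horizon. At $\varepsilon=1$, no learner comes close to this.

**Theorem 3.9 (Polynomial Barrier).** Let $\mathcal Z$ be the closed unit disc in $\mathbb R^2$, let $\Theta=[0,1]$, and let $\ell(z,\theta)=(\theta-\frac{1+z_1}2)^2$. For every $n\ge1$ and every learner, there are a non-expansive environment and a time $t\le2\cdot10^7n^3$ with $\mathbb E\,\mathscr E_t>1/100$.

This is mean estimation with a smooth, strongly convex loss, and it requires $n=\Omega(T^{1/3})$.

**Key takeaways:** What limits learning here is how much a unit's state can remember. With $k$ states, arbitrarily many changes cost a factor $k$ in sample size, up to logarithms. With a continuum of persistent states, even non-expansive responses force a polynomial dependence on the horizon.

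## 4 Illustration of Bounds on a Herding Model

In Example (A), suppose a driver uses the usual route (state 1), tries a shortcut (state 2), or has adopted it for good (state 3). The model $\theta$ is a probability vector predicting the three shares, with loss $\frac12\|\theta-e_z\|_2^2$. RERM deploys $\theta_{t+1}=\widehat d_t$.

Everyone starts in state 1. A driver who tries the shortcut adopts it with probability equal to the predicted share of drivers trying it:
$$K(\theta)=\begin{pmatrix}1-p&p&0\\1-\theta(2)&0&\theta(2)\\0&0&1\end{pmatrix}.$$
This environment is non-expansive and constant in time. The loss is strongly convex.

**Proposition 4.1 (Echo Chamber).** Let $T\ge10^4n^2$ and $p=1/(10\sqrt T)$. At time $T$, RERM has expected training risk at most $0.01$ and expected excess risk at least $0.95$.

Sample and population follow the same rule. A sampled driver who tries the shortcut, however, raises the forecast to which that driver then responds. Eventually nearly all sampled drivers adopt the shortcut, while nearly no one else does. At $T=10^4n^2$, the cohort learner has excess risk $O(\log^2n/\sqrt n)$ in the same environment, with high probability.

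## 5 Related Work, Limitations and Outlook

**Related work:** The question comes from Rodemann et al. (2026). They apply a transition map directly to the empirical distribution, whereas our units move independently under the population's kernel. Neither model contains the other. Li and Wai (2022) study Markov responses under ergodicity assumptions. Farina and Perdomo (2026) obtain stability guarantees for arbitrary responses, using a new draw from the population in every round.

Adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016) applies to our setting if a unit's entire randomness is treated as its record. This gives the $\widetilde O(\sqrt T)$ entry in Table 1. The polylogarithmic bounds known for fixed finite domains do not carry over, because such a record has length proportional to $T$. Zrnic and Hardt (2019) obtain logarithmic dependence on $T$ by imposing contraction on the analyst.

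The closest algorithmic precedent we know is Cohen et al. (2026). They use the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) to make sampling sketches robust to adaptive insertions and resets. Their sketches see every update and can sample anew at each insertion. Our learner can never recruit, which is why it needs Lemma 3.4.

Several proof ingredients are borrowed:

- The pairwise potential in Lemma 3.3 is from Braverman et al. (2014). Lee et al. (2022) give related bounds proportional to the acceptance probability of a regular branching program.
- Conditioning on a noisy transcript follows Jung et al. (2020).
- The lower bounds use the fingerprinting method (Hardt and Ullman, 2014; Steinke and Ullman, 2015), in the form of Bun et al. (2017).
- Detecting a bias by a walk on a line goes back to Hellman and Cover (1970). Aaronson and Drucker (2011) do so by small rotations.
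- Proposition 4.1 resembles the isolation of single tokens in population control (Colcombet et al., 2020) and the sample-and-delete attack in Cohen et al. (2026).

**Limitations:** The upper bound requires that the persistent state be fully observed, and $k$ is exponential in the number of categorical features. The constants are not optimized for practice. Theorem 3.8 matches Theorem 3.5 when $n$ is polynomial in $k$, and the match is in the worst case over losses. The environments in Theorems 3.8 and 3.9 vary with time.

**Outlook:** We have not determined the optimal power of $\log T$. It is also open whether simple hypothesis classes allow a dependence on $k$ that is better than quadratic.

## 6 Summary and Conclusion

On a finite domain, a sample that keeps reacting to its own models can remain informative for superpolynomially many rounds. The minimax excess risk is $k/\sqrt n$ up to logarithms, regardless of how much the models change the world. The echo chamber is real for ordinary retraining, and delayed, noisy cohort estimates prevent it. On a continuous domain without contraction, no learner has a comparable guarantee in general.

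## A Proofs

### A.1 Proof of Lemma 3.2

**Construction.** For $t\ge1$, the *places* of cohort $C_t$ are the triples $(t,x,i)$ with $x\in\mathcal Z$ and $1\le i\le Q_{a(t)}(x)$. Give every possible triple, and every unit, its own sequence of independent uniform variables. A unit generates its round-$s$ transition from $K_s$ and one uniform variable. It uses the $s$-th variable of its place if it is serving in a cohort, and its own $s$-th variable otherwise. Places are assigned before their variables are used, so this realizes the padded process.

Let $X_t$ list the time-$t$ states of the places of $C_t$, and let $X_0$ list the initial states of $C_0$. The construction has two properties.

**(P1)** The sequence $(X_t,Y_t)_{t\le T}$ is a function of $X_0$, the places' variables and the Laplace noise. This holds because every place is filled, and its path does not depend on who fills it. The sequence is therefore independent of the groups' initial states and of the units' own variables.

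**(P2)** Given $(X_s,Y_s)_{s<t}$, the coordinates of $X_t$ are independent, and place $(t,x,i)$ has law $K_{a(t),t}(x,\cdot)$. Indeed, $Q_{a(t)}$ and $K_1,\dots,K_t$ are functions of $Y_{<t}$, while $(X_s,Y_s)_{s<t}$ involves no variable belonging to a place of $C_t$.

**Deterministic bounds.** Suppose $\mu_t\le Md_t$ and $\|Y_t-\mu_t\|_\infty\le\tau$. Then
$$(\mu_t(z)-3\tau-1)_+\le Q_t(z)\le(\mu_t(z)-\tau)_+.$$
This gives (1) at time $t$, since $3\tau+1\le7\sqrt{M\Lambda}$. Moreover, $Q_{a(t)}\le Md_{a(t)}$ implies
$$\mu_t\le Md_{a(t)}K_{a(t),t}=Md_t.$$
By induction, (1) holds until the first inaccurate release.

**Probability.** If all releases before $t$ are accurate, then $C_t$ has at most $M$ members. By (P2), or directly for $t=0$, the count $H_t(z)$ is conditionally a sum of at most $M$ independent indicators, with mean $\mu_t(z)$. Hoeffding's inequality and the Laplace tail give
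$$\mathbb P\big(|H_t(z)-\mu_t(z)|>\tau/2\big)\le2e^{-2\Lambda}\le e^{-\Lambda},\qquad \mathbb P\big(|\xi_t(z)|>\tau/2\big)=e^{-\Lambda}.$$
Sum over $z$ and over the time of the first inaccurate release. ∎

### A.2 Proof of Lemma 3.3

Put
$$\Gamma_l=\sum_{x,x'}\nu_l(x)\nu_l(x')\,|f_l(x)-f_l(x')|.$$
With independent $X\sim P_l(x,\cdot)$ and $X'\sim P_l(x',\cdot)$, we can also write
$$\Gamma_l=\sum_{x,x'}\nu_{l-1}(x)\nu_{l-1}(x')\,\mathbb E|f_l(X)-f_l(X')|.$$
For $x\ne x'$, Jensen's inequality bounds the expectation below by $|f_{l-1}(x)-f_{l-1}(x')|$. For $x=x'$, Jensen's inequality in $X'$ alone bounds it below by $v_l(x)$. Hence
$$\Gamma_l-\Gamma_{l-1}\ge\sum_x\nu_{l-1}(x)^2v_l(x).$$
Sum over $l$, and use $\Gamma_0\ge0$ and $\Gamma_h=2\nu_h(z)(1-\nu_h(z))$. ∎

### A.3 Proof of Lemma 3.4

We first describe the law of the cohorts given the entire transcript. We then bound an exponential moment of $N$ under that law.

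**Step 1: Conditional law.** Let $p_u(\cdot\mid y_{<u})$ be the product law of $X_u$ in (P2), with $p_0=d_0^{\otimes M}$. Let $g$ be the density of the Laplace vector, and let $H(\mathbf x)$ be the histogram of a list $\mathbf x$. The joint density of $(X_u,Y_u)_{u\le T}$ is
$$\prod_{u=0}^T p_u(\mathbf x_u\mid y_{<u})\;g\big(y_u-H(\mathbf x_u)\big).$$
Given $Y$, the lists $X_u$ are therefore independent, each with a law proportional to its own factor. By (P1), the groups' initial states and the units' own variables keep their original law and remain independent of these lists.

Changing one coordinate of $\mathbf x_u$ changes $g(y_u-H(\mathbf x_u))$ by a factor of at most $e^{2/b}$. Consider a place of $C_u$ that starts in $x$. Given $Y$ and all other coordinates of $X_u$, its law $\rho$ is within a factor $e^{\pm2/b}$ of $K_{a(u),u}(x,\cdot)$. By averaging, this remains true given $Y$ and any subset of the other coordinates. Since $b\ge2$, we have $e^{2/b}-1\le4/b$, so
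$$|\rho(x')-K_{a(u),u}(x,x')|\le\frac4b\,K_{a(u),u}(x,x')\quad\text{for all }x'.\tag{2}$$

**Step 2: One block.** Fix an accurate $Y$. All kernels, populations and vectors $Q_u$ are now deterministic. Cut $(0,t]$ into $h=t/2^j$ blocks with endpoints $t_l=l2^j$. In an odd block $l$, group $j$ supplies the cohort $C_{t_l}$. In an even block it supplies none.

Use the notation of Lemma 3.3 with $\nu_0=d_0$ and $P_l=K_{t_{l-1},t_l}$. Put $\varphi_l=1-f_l/2\in[1/2,1]$, so that $\varphi_{l-1}=P_l\varphi_l$. Writing $Z_{i,s}$ for the state of unit $i$ at time $s$, define
$$\Pi_l=\prod_{i\in\text{group }j}\varphi_l(Z_{i,t_l}).$$

Let $\mathcal F_{l-1}$ be generated by $Y$, the group's initial states, its units' own variables up to time $t_{l-1}$, and the lists $X_u$ with $u\le t_{l-1}$. It determines the group's states and place assignments at time $t_{l-1}$. By Step 1, conditioning further on $\mathcal F_{l-1}$ does not change the law of $X_{t_l}$ given $Y$.

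A unit in state $x$ that does not serve in block $l$ moves independently of the others by $P_l$. Its factor in $\Pi_l$ has conditional mean $\varphi_{l-1}(x)$.

Reveal the serving units one at a time. For one that starts in $x$, the conditional mean of its factor is
$$\begin{aligned}
\varphi_{l-1}(x)+\sum_{x'}\big(\rho(x')-P_l(x,x')\big)\big(\varphi_l(x')-\varphi_{l-1}(x)\big)
&\le\varphi_{l-1}(x)+\frac2bv_l(x)\\
&\le\varphi_{l-1}(x)\,e^{4v_l(x)/b}.
\end{aligned}$$
Here we used (2) and $\varphi_{l-1}\ge1/2$. At most $Q_{t_{l-1}}(x)$ serving units start in $x$. Therefore
$$\mathbb E[\Pi_l\mid\mathcal F_{l-1}]\le\Pi_{l-1}\exp\Big(\frac4b\sum_xQ_{t_{l-1}}(x)v_l(x)\Big).\tag{3}$$

**Step 3: All blocks.** Since $(A-\tau)_+\le A^2/(4\tau)$ for all $A$, (1) gives
$$Q_{t_{l-1}}(x)\le \frac{M^2\nu_{l-1}(x)^2}{4\tau}.$$
By Lemma 3.3 and $b\tau=2M$, the exponents in (3) sum to at most
$$\frac{M^2}{b\tau}\cdot2d_t(z)=Md_t(z).$$
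These exponents are deterministic given $Y$, so we may iterate (3). We have $\Pi_h=2^{-N}$, and by (P1),
$$\mathbb E[\Pi_0\mid Y]=(1-d_t(z)/2)^{6M}\le e^{-3Md_t(z)}.$$
Hence $\mathbb E[2^{-N}\mid Y]\le e^{-2Md_t(z)}$. Markov's inequality yields
$$\mathbb P(N<Md_t(z)\mid Y)\le2^{Md_t(z)}e^{-2Md_t(z)}\le e^{-Md_t(z)}.\qquad∎$$

### A.4 Proof of Theorem 3.5

Work in the padded process and fix an accurate $Y$. A shortage for $C_u$ in state $z$ requires $Q_{a(u)}(z)>0$. By (1), this forces $Md_{a(u)}(z)>\tau\ge\Lambda$. It also requires that group $j(u)$ have fewer than $Md_{a(u)}(z)$ units in state $z$ at time $a(u)$. That time is divisible by $2^{j(u)}$, so Lemma 3.4 bounds the conditional probability by $e^{-\Lambda}$.

Together with Lemma 3.2, the probability of an inaccurate transcript or a shortage is at most $3k(T+1)e^{-\Lambda}\le\delta$. Outside this event, the actual and padded processes coincide and (1) holds.

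We have $|\mu_0|=M$ and $|\mu_t|=|Q_{a(t)}|$. Thus $M-|Q_t|$ is the sum of $|\mu_s|-|Q_s|$ along the chain $s=t,a(t),a(a(t)),\dots,0$. Each step deletes a one from the binary expansion, so the chain has at most $L$ members. The second inequality in (1) now gives the bound on $\eta_t$.

Finally, $d_t-Q_t/M$ is nonnegative and has mass $\eta_t$. Hence, for every $\theta$,
$$0\le\mathscr R(d_t,\theta)-\mathscr R(Q_t/M,\theta)\le\eta_t.\tag{4}$$
Since $\theta_{t+1}$ minimizes $\mathscr R(Q_t/M,\cdot)$, it follows that $\mathscr E_t\le\eta_t$. ∎

### A.5 Proofs of Corollaries 3.6 and 3.7

The total variation distance between $d_t$ and $d_{t+1}$ is at most $s_{t+1}$. Every risk therefore changes by at most $s_{t+1}$, which proves Corollary 3.6.

For Corollary 3.7, the learner uses $M+6ML\le n$ units. Pad the spare group as well. Attach the randomness that generates the training features to places $(t,z,i)$, independently of all other randomness. Given it, each $K_t$ is a function of $Y_{<t}$. This is the only property of step 3 used in Lemmas 3.2 and 3.4.

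The proof of Lemma 3.4 covers the spare group with blocks of length one and no serving units. Shortages in that group therefore add at most $k(T+1)e^{-\Lambda}$ to the failure probability.

Now condition only on $Y_{\le t}$ and $\theta_{\le t}$, and suppose $|Q_t|\le M$. The features used at time $t$ are independent. Their total loss divided by $M$ has mean $\mathscr R(Q_t/M,\theta)$. By symmetrization and McDiarmid's inequality, its largest deviation from this mean over $\theta$ is at most
$$2\mathfrak R_M+\sqrt{\Lambda/(2M)},$$
except with probability $e^{-\Lambda}$. The empirical minimizer loses at most twice this amount on $Q_t/M$, and (4) adds $\eta_t$. The total failure probability is at most $(4k+1)(T+1)e^{-\Lambda}\le\delta$. ∎

### A.6 Proof of Theorem 3.8

We use the fingerprinting lemma of Bun et al. (2017) and include its proof.

**Lemma A.1.** Let $p$ be uniform on $[0,1]$. Given $p$, let $y_1,\dots,y_N$ be independent Bernoulli$(p)$ variables, where $N\ge0$. Let $\vartheta\in[0,1]$ depend on these labels and on independent randomness. Then
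$$\mathbb E\Big[(\vartheta-p)\sum_i(y_i-p)\Big]\ge\frac1{12}-\mathbb E(\vartheta-p)^2.$$

*Proof.* Put $F(p)=\mathbb E[\vartheta\mid p]$. Differentiating the Bernoulli likelihood shows that the left side equals $\int_0^1p(1-p)F'(p)\,dp$. Integration by parts turns this into
$$\mathbb E[(2p-1)\vartheta]=\tfrac16+2\,\mathbb E[(p-\tfrac12)(\vartheta-p)]\ge\tfrac16-\tfrac1{12}-\mathbb E(\vartheta-p)^2.\qquad∎$$

We build a random environment from procedures called *probes*. A probe acts on a *class*, meaning a part of the population together with the sampled units in it. It ends by giving each unit a sign $\pm1$, so that exactly half of the class's population mass receives each sign. Let $S$ be the sum of the signs of the class's *sampled* units. Expectations below include the randomness of the environment.

**Step 1: Elementary probe.** The class occupies one category $x$. Draw a fresh uniform $p$, and give the units independent Bernoulli$(p)$ labels. After the learner deploys $\theta$, a unit with label $y$ draws a sign with mean $(\theta(x)-p)(y-p)$. The population is balanced for every $\theta$, because $y-p$ has mean zero.

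Condition on the class's membership and on all other data. Lemma A.1 then gives $\mathbb ES\ge1/12-e$, where $e=\mathbb E(\theta(x)-p)^2$ is the *error* of the probe.

Say that a probe has *parameters* $(A,B)$ if always $\mathbb ES\ge A-B\bar e$. Here $\bar e$ is the average error of the elementary probes it uses. The elementary probe has parameters $(1/12,1)$.

**Step 2: Amplification.** Given a probe with parameters $A,B\ge0$ and an integer $w\ge2$, define a new probe:

1. Assign each unit a uniform position in $\{1,\dots,w\}$. Units at the same position form a subclass.
2. Repeat $w^2$ times: apply the given probe to every subclass, then add each unit's sign to its position, clipping to $\{1,\dots,w\}$.
3. Give a unit at position $i$ a sign with mean $\psi(i)=-\cos\big(\pi(i-\frac12)/w\big)$.

The population stays uniform over positions, and $\sum_i\psi(i)=0$. The final signs are therefore balanced.

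Put $\lambda=\cos(\pi/w)$ and $\gamma_i=\sin(\pi/w)\sin\big(\pi(i-\frac12)/w\big)$. We have $\psi(0)=\psi(1)$ and $\psi(w+1)=\psi(w)$, so clipping does not affect $\psi$. For $\sigma=\pm1$,
$$\psi(i+\sigma)=\lambda\psi(i)+\sigma\gamma_i.$$
Let $S_{s,i}$ be the sampled sign sum at position $i$ in repetition $s$. In that repetition, the sum of $\psi$ over sampled units is multiplied by $\lambda$ and then increased by $\sum_i\gamma_iS_{s,i}$. Its initial mean is zero. Therefore
$$\mathbb ES=\sum_{s=1}^{w^2}\sum_{i=1}^w\lambda^{w^2-s}\gamma_i\,\mathbb ES_{s,i}.$$

Each of the $w^3$ coefficients lies in $[0,\pi/w]$. To bound their sum, use $1-u^2/2\le\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$:
$$\sum_i\gamma_i=2\cos\frac\pi{2w}\ge\sqrt2,\qquad \frac{1-\lambda^{w^2}}{1-\lambda}\ge\frac{2w^2(1-e^{-\pi^2/2})}{\pi^2}\ge\frac{w^2}5.$$
So the coefficients sum to at least $w^2/4$. The new probe thus has parameters $(w^2A/4,\ \pi w^2B)$.

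**Step 3: Choice of scales.** Let $q$ be the largest power of two with $q\le k/(2r)$. Let $V$ be the smallest power of two with $V^2\ge24\cdot4^rn$. Then $q>k/(4r)$. The assumptions on $k$ and $n$ give
$$q\le V\le10\cdot2^r\sqrt n\le 40^{r/2}k^{r/2}\le q^r.$$
Hence $V=w_1\cdots w_h$ for some $h\le r$, where $w_1=q$ and each $w_l$ is a power of two in $[2,q]$.

Amplify the elementary probe successively with $w_h,\dots,w_1$, and apply the result to the whole population. Its classes at depth $l$ have mass $1/(w_1\cdots w_l)$. Since $S\le n$, Step 2 gives
$$n\ge V^2\Big(\frac{4^{-h}}{12}-\pi^h\bar e\Big).$$
As $n/V^2\le4^{-h}/24$, we conclude that
$$\bar e\ge\frac{(4\pi)^{-r}}{24}.\tag{5}$$

**Step 4: Implementation with $k$ states.** We probe classes in batches of $q$.

- The $q$ subclasses of the whole population form the batch at depth 1.
- A batch at depth $h$ is probed in one round.
- A batch at depth $l<h$ is cut into $w_{l+1}$ parts of $q/w_{l+1}$ classes, which are processed one after another. The $q$ subclasses of the current part form the batch at depth $l+1$, which is probed $w_{l+1}^2$ times.

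Each round then contains exactly $q$ elementary probes. The whole procedure takes $T_0=w_1^2w_2^3\cdots w_h^3\le V^3$ rounds.

A unit's category is $(l,i)$, where $l$ is the greatest depth whose current batch contains it, and $i$ indexes its class in that batch. If $l=h$, its label is the label of the elementary probe. If $l<h$, its label stores its sign once its part has been processed, and is 0 before that.

The schedule is deterministic, so the time and the pair $(l,i)$ determine the unit's classes at all smaller depths. All operations between two deployments therefore form one stochastic matrix on $2hq\le k$ states. Unused states can be made absorbing.

A row of this matrix depends on $\theta$ only through the sign in Step 1. Replacing $\theta$ by $\theta'$ changes the row by at most $\|\theta-\theta'\|_2/2$ in total variation. Stochastic matrices do not increase total variation, which equals $W_1$ here. The environment is thus non-expansive.

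**Step 5: Excess risk.** Each probed category has mass $1/V$ and contributes $(\theta(x)-p)^2/V$ to the excess risk. The other categories contribute nonnegative amounts. The average expected excess risk over the $T_0$ rounds is therefore at least $q\bar e/V$.

Take $C_r=1000\cdot8^r$, so that $T\ge T_0$, and repeat the procedure. Complete repetitions cover at least half of the $T$ rounds. By (5),
$$\frac1T\sum_{t<T}\mathbb E\,\mathscr E_t\ge\frac{q}{2V}\cdot\frac{(4\pi)^{-r}}{24}\ge\frac{(8\pi)^{-r}}{1920\,r}\cdot\frac k{\sqrt n}.$$
Some fixed choice of the values $p$ attains at least this average. ∎

### A.7 Proof of Theorem 3.9

Write points of the disc as
$$z=\varrho\big((2y-1)\cos\beta,\ \sin\beta\big),\qquad \varrho\in[0,1],\quad y\in\{0,1\},\quad |\beta|\le\pi/2.$$
Let $p_0,p_1,\dots$ be independent and uniform on $[0,1]$. Units start with $\varrho=1$, $\beta=0$ and $y\sim\text{Bernoulli}(p_0)$. Put $D=(250n)^2$. The environment runs $200n$ cycles, each consisting of $D$ turns followed by one reset. The two kinds of transition from time $t$ to $t+1$ are as follows.

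- **Turn.** Keep $\varrho$. Replace $\beta$ by $\beta+(\theta_{t+1}-p_t)(y-p_t)/(4D)$, clipped to $[-1/4,1/4]$. Draw a fresh label $y\sim\text{Bernoulli}(p_{t+1})$.
- **Reset.** Move to the origin with probability $\phi(z)=\min\{1,\operatorname{dist}(z,\{(\pm1,0)\})\}$. Otherwise set $\varrho=1$ and $\beta=0$, and draw a fresh Bernoulli$(p_{t+1})$ label.

The origin is absorbing. Call all other units *live*. Live units are never clipped, because each cycle changes $\beta$ by at most $1/4$.

**Non-expansiveness.** Fix the fresh label in a turn. The map on the unit circle is 1-Lipschitz in arc length on each half circle. At $\beta=\pm\pi/2$, both values of the old label give the same clipped angle. The map is therefore well defined and 1-Lipschitz on the whole circle. It preserves radii, so by the law of cosines it is 1-Lipschitz on the disc. It is also 1-Lipschitz in $\theta$.

For a reset, the laws started from $z$ and $z'$ are at $W_1$ distance at most $|\phi(z)-\phi(z')|\le\|z-z'\|_2$. In both cases, coupling the starting points optimally gives Definition 2.4.

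**The population.** Fix all models and all $p_t$. Just before a reset, the angle of a live population unit is a sum of $D$ independent centered terms. Each has variance at most $1/(64D^2)$. Its absorption probability is $2|\sin(\beta/2)|$, which lies between $|\beta|/2$ and $|\beta|$.

Each cycle thus absorbs population mass at most $1/(8\sqrt D)$, and all cycles together absorb at most $1/10$. The optimal model $\theta_t^*=(1+\mathbb E_{d_t}z_1)/2$ consequently satisfies
$$|\theta_t^*-p_t|\le\tfrac12\big(1-\mathbb E_{d_t}[\varrho\cos\beta]\big)\le\tfrac12\big(\tfrac1{10}+\tfrac1{32}\big)<\tfrac1{10}.$$

**The sample.** Suppose that $\mathbb E\,\mathscr E_t\le1/100$ at all times, where the expectation includes the $p_t$. Since $\mathscr E_t=(\theta_{t+1}-\theta_t^*)^2$,
$$\mathbb E(\theta_{t+1}-p_t)^2\le\tfrac4{100}<\tfrac1{24}.$$
Apply Lemma A.1 to the labels of the live sampled units. Each turn increases the expected sum of their angles by at least $1/(96D)$. Just before a reset, this expected sum is at least $1/96$. Each cycle therefore absorbs at least $1/192$ sampled units in expectation.

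Over $200n$ cycles, the expected number of absorbed sampled units exceeds $n$, which is impossible. Hence $\mathbb E\,\mathscr E_t>1/100$ for some $t\le200n(D+1)\le2\cdot10^7n^3$. The same inequality holds for some fixed choice of $p_0,p_1,\dots$ ∎

### A.8 Proof of Proposition 4.1

Every row of $K(\theta)$ puts mass at most $p$ on state 2. Thus $d_t(2)\le p$ surely and $\mathbb E\,\widehat d_t(2)\le p$. It follows that
$$\mathbb E\,d_T(3)=\sum_{t<T}\mathbb E\big[d_t(2)\,\widehat d_t(2)\big]\le Tp^2=0.01.$$
Since $p\le0.001$, we get $\mathbb E\,d_T(1)\ge0.989$.

Whenever a sampled unit is in state 2, we have $\widehat d_t(2)\ge1/n$. From any history, a sampled unit therefore reaches state 3 within two rounds with probability at least $p/n$. Hence
$$1-\mathbb E\,\widehat d_T(3)\le e^{-\lfloor T/2\rfloor p/n}\le e^{-100/21}<0.01.$$

The training risk is $\frac12(1-\|\widehat d_T\|_2^2)\le1-\widehat d_T(3)$, which proves the first claim. The excess risk is $\frac12\|\widehat d_T-d_T\|_2^2$. By Jensen's inequality in coordinates 1 and 3, its expectation is at least $\frac12(0.979^2+0.98^2)>0.95$. ∎
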